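# Accelerating Gradient Descent by Long Steps Requires Deeply Nested Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grimmer, Shu, and Wang accelerated gradient descent for smooth convex minimization by using long steps. Their proof compares distant iterates in a pattern that is nested at every scale, whereas momentum methods can be analyzed by comparing only consecutive iterates and a minimizer. We ask whether some choice of stepsizes admits an equally simple proof of acceleration, and show that none does. If the interpolation inequalities in a proof are nested to depth $d$, with $1\le d\le\log_2T$, then the best rate provable over all nonnegative stepsizes is $2^{-\Theta(d)}/T$. In particular, no induction retaining boundedly many past iterates can prove an $o(1/T)$ rate, and depth $\Theta(\log T)$ is necessary and sufficient for polynomial acceleration.

## 1 Introduction

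Let $f$ be convex and $L$-smooth with a minimizer $x_\star$. We study $T$ steps of gradient descent,
$$x_{i+1}=x_i-\frac{h_i}{L}\nabla f(x_i),$$
with predetermined stepsizes $h_0,\dots,h_{T-1}\ge0$.

With *bounded stepsizes*, the worst-case objective gap is $\Omega(1/T)$, although Grimmer [2] showed that periodic long steps improve the constant. With *unbounded stepsizes*, Grimmer, Shu, and Wang [1] obtained the rate $O(1/T^{1.0564})$, and Altschuler and Parrilo [3] obtained $O(1/T^{\log_2(1+\sqrt2)})$. A sequence of lower bounds, including [8, 9, 10, 11], has since shown that the latter rate is optimal.

These accelerated methods store a single vector, but their proofs look far into the past. The multiplier matrices $\lambda^{(k)}$ of [1] compare iterates at each of the distances $1,2,4,\dots,2^k$, with short comparisons lying inside long ones. Both [1] and [3] stress that they analyze many steps together. In contrast, the $O(1/T^2)$ rate of the optimized gradient method needs only comparisons between consecutive iterates and with $x_\star$ [5, 7]. Could other stepsizes, perhaps with a worse exponent, be proved to accelerate in that simpler way?

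We show that they cannot. Let $v(T,d)$ be the infimum of all $v$ such that, for some stepsizes, the bound $f(x_T)-f(x_\star)\le vL\|x_0-x_\star\|^2$ has a certificate of nesting depth at most $d$. We prove that, for an absolute constant $C$,
$$\frac{C^{-(d+1)}}{T+1}\ \le\ v(T,d)\ \le\ \frac{1.207^{-d}}{T+1}\qquad\text{for }0\le d\le\log_2(T+1).\tag{1.1}$$
The lower bound is our main result. The upper bound comes from counting the depth in known constructions.

In related work, Das Gupta, Van Parys, and Ryu [12] and Berg Thomsen et al. [13] search numerically for certificates with few inequalities. Taylor and Bach [14] search for potential functions of a prescribed form. Our result limits what such searches can find for gradient descent. We know of no earlier lower bound over all stepsizes that depends on the structure of the proof.

Our elementary construction, in which a long step moves the iterate into a new coordinate, is a variant of those of Ma and Chen [8] and Jung, Cho, and Yun [9]. Their instances are actual convex functions, so they cannot rule out the rate of [3]. Ours instead violate convexity, but only between iterates that the given proof never compares.

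Section 1.1 states the main theorem. Section 2 describes the hard instances geometrically. Section 3 proves the theorem from a decomposition lemma and establishes tightness. Sections 4 and 5 prove that lemma, with routine estimates deferred to Appendix A.

### 1.1 The Depth of a Certificate

Normalize $L=1$ and $x_\star=g_\star=0$, $f_\star=0$. By *data* we mean numbers $f_i$ and vectors $x_i,g_i$, for $0\le i\le T$ and in any dimension, with $x_{i+1}=x_i-h_ig_i$. For $i,j\in\{\star,0,\dots,T\}$, set
$$Q_{ij}=f_i-f_j-\langle g_j,x_i-x_j\rangle-\tfrac12\|g_i-g_j\|^2.$$
The data come from a $1$-smooth convex function exactly when every $Q_{ij}\ge0$ [6].

A *certificate* consists of $\lambda_{ij},v,w\ge0$ such that
$$f_T+\sum_{i\ne j}\lambda_{ij}Q_{ij}\le v\|x_0\|^2+wf_0\qquad\text{for all data}.\tag{1.2}$$
These are the feasible points of the dual performance estimation problem in [1, Section 2]. The case $w=0$ proves a convergence rate, and $(v,w)=(0,1)$ proves descent.

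The *edges* of a certificate are the pairs $\{i,j\}\subseteq\{0,\dots,T\}$ with $\lambda_{ij}+\lambda_{ji}>0$. Comparisons with $x_\star$ are not counted. The *depth* $d_i$ at index $i$ is the largest number $n$ of edges $\{a_1,b_1\},\dots,\{a_n,b_n\}$ with
$$a_1<a_2<\dots<a_n<i<b_n<\dots<b_2<b_1.$$
Such nested families are called rainbows in graph layout theory [15]. The depth of the certificate is $d=\max_id_i$.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Take any $h\in\mathbb R_+^T$ and any certificate for $h$ with $w\le1$, and put $\Gamma=\sum_{i=0}^TC^{d_i+1}$. Then*

1. *$v\ge(1-w)^2/\Gamma$;*
2. *if $\sum_ih_i\ge\Gamma$, then $v\ge1/\Gamma$.*

Part 1 with $w=0$ is the lower bound in (1.1). The depth is at most $b$ in each of the following cases:

- every edge has length $|i-j|\le b$;
- the edges have at most $b$ different lengths, however large;
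- at each time, at most $b$ past iterates, of any age, are kept for later comparisons.

For fixed $b$, none of these kinds of proof can give an $o(1/T)$ rate. Any proof of an $O(1/T^{1+\varepsilon})$ rate has depth $\Omega(\varepsilon\log T)$.

Part 2 applies to the straightforward patterns of [1, 2]. If $(\lambda,\gamma)$ belongs to their spectral set $\mathcal S_{h,\Delta}$, then $(\lambda,0,1)$ is a certificate. So the average stepsize of the pattern is at most $2C^{d+1}$, whatever its length and whatever $\Delta$.

**Remark.** Our $C$ is very large, and the best base in (1.1) remains open. The theorem concerns bounds on the last iterate of a schedule or pattern, proved from inequalities at the iterates and $x_\star$. A potential built on running averages of iterates can have large depth, and we do not exclude such proofs.

## 2 Partial Interpolation and Links

Fix $h$ and an edge set $E$. To bound every certificate with edges in $E$, it suffices to find bad data satisfying $Q_{ij}\ge0$ whenever $\{i,j\}\in E$ or $\star\in\{i,j\}$. We call such data *$E$-feasible*.

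### 2.1 A Geometric Reformulation

**Step 1: Affine functions.** We use the standard substitution
$$z_i=x_i-g_i,\qquad\phi_i=f_i-\tfrac12\|g_i\|^2,\qquad\ell_i(z)=\phi_i+\langle g_i,z-z_i\rangle.$$
Expanding gives
$$Q_{ij}=\ell_i(z_i)-\ell_j(z_i),\qquad Q_{i\star}=\ell_i(z_i),\qquad Q_{\star j}=-\ell_j(0).\tag{2.1}$$

**Step 2: Grouping short steps.** Cut $0,\dots,T$ after each $i<T$ with $h_i\ge1$, and call the resulting groups *units*. For a unit $\{a,\dots,b\}$, put
$$u=1+h_a+\dots+h_{b-1},\qquad y=h_b-1\ge0,$$
with $y=0$ if $b=T$. Note that $u$ is at most the number of indices in the unit. We call $y$ its *overshoot* and $u+y$ its *mass*.

An *interval* $I$ is a set of consecutive units. Write $m(I)$ for its total mass and $y(I)$ for the overshoot of its last unit. All the units together have mass $1+\sum_ih_i$. Two distinct units form an *edge* if some pair in $E$ joins them.

**Step 3: Paths.** A *path* on $I$ assigns to each unit $i\in I$ an affine function $\ell_i$, with gradient $g_i$, and follows the polygon
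$$p_{i+1}=p_i-(u_i+y_i)g_i.$$
We parametrize it by elapsed mass. Let $S_i=\{p_i-sg_i:0\le s\le u_i\}$. The path is *consistent* if $\ell_i\ge0$ on $S_i$ for every $i\in I$, and $\ell_i\ge\ell_j$ on $S_i$ whenever $i,j\in I$ form an edge.

A consistent path on all the units, with every $\ell_i(0)\le0$, yields $E$-feasible data. Indeed, start $x_0$ at the first point of the path and give each index the affine function of its unit. Its point $z$ then lies in that unit's segment $S$, and (2.1) applies.

### 2.2 Links

We build paths from parts that turn distance along one direction into distance along another.

A *link* with input $r>0$ and output $r'\ge0$ is a consistent path, together with orthonormal vectors $e,e'$ and a point $o$, such that:

- **(L1)** The path starts at $re$ and stays in $\{z:\langle z,e\rangle\ge0\}$. Every $\ell_i$ is nonpositive on the ray $-\mathbb R_+e$.
- **(L2)** The path ends at $o+r'e'$, and every $S_i$ lies in $\{z:\langle z-o,e'\rangle\le0\}$. Every $\ell_i$ is nonpositive on the ray $o+\mathbb R_+e'$.

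Its *gain* is $r'/r$. Applying (L2) to the starting point shows that $\langle o,e'\rangle\ge0$. A link can be rescaled to any input. Its gain can be lowered by moving $o$ along $e'$.

A link on $I$ is *$a$-gentle* if there is $0\le\varphi\le(r/a)^2\min\{a,m(I)\}$ such that, for every $i\in I$,
$$\ell_i(re)\le\varphi,\qquad\ell_i(z)\ge\varphi-s(r/a)^2\quad\text{if }z\in S_i\text{ is reached at elapsed mass }s.\tag{2.2}$$
Thus its value starts low and falls slowly. An $a$-gentle link is also $a'$-gentle for $0<a'\le a$.

**Lemma 2.1.** *Let $I$ be nonempty, $y=y(I)$, and $a\ge m(I)-y$. Then $I$ carries an $a$-gentle link of gain $\frac12\log(1+y/a)$.*

*Proof.* Take $r=1$ and $M=m(I)-y\le a$. Set
$$\alpha=\frac1{2(a+y)},\qquad\beta=\frac1{2\sqrt{a(a+y)}},\qquad g=\alpha e-\beta e',\qquad\varphi=M\|g\|^2.$$
Then $\|g\|^2\le2\beta^2=\alpha/a\le1/a^2$, so $\varphi\le\alpha$. Give every unit the function $\ell(z)=\varphi+\langle g,z-e\rangle$.

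The segments $S_i$ have elapsed mass $s\le M$, and there $\ell=(M-s)\|g\|^2$. This gives consistency and gentleness. The $e$-coordinate stays at least $1/2$, and $\ell(-se)=\varphi-(1+s)\alpha\le0$ for $s\ge0$. So (L1) holds.

Condition (L2) holds with $o=e-Mg-y\alpha e$ and $r'=\beta y$, since $\ell(o+se')=-y\alpha^2-s\beta$. Finally, $x/\sqrt{1+x}\ge\log(1+x)$ for $x\ge0$, so $\beta y\ge\frac12\log(1+y/a)$. ∎

**Lemma 2.2.** *Links on two consecutive intervals combine into a link on their union whose gain is the product of the gains. If the first link is $a$-gentle, so is the combination.*

*Proof.* Let the first link lie in a space $X_1$, with vectors $e,e'$ and point $o$. Scale the second so that its input equals the output of the first. Place it in a space $X_2$ so that its input direction is $e'$ and its other directions are orthogonal to $X_1$. Translate it by $o$, and extend all affine functions by orthogonal projection.

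Let $z$ lie in a segment of the first link, or in $\mathbb Re$. Then $z-o$ projects in $X_2$ onto $-\mathbb R_+e'$, so every function of the second link is nonpositive at $z$.

Conversely, every point of the second path, and of its ray in (L2), projects in $X_1$ onto $o+\mathbb R_+e'$. So every function of the first link is nonpositive there.

These two facts give consistency across the links and both ray conditions. The second path keeps the $e$-coordinate constant. Along the second output direction, the first path has the same coordinate as the start of the second path. So both halfspace conditions hold.

For units of the second link, (2.2) holds with the original $\varphi$, since $\varphi\ge0$ and $\varphi-s(r/a)^2\le0$ there. ∎

## 3 Lower Bound Analysis

Fix the constants
$$K=\exp(224),\qquad A=K^7,\qquad C=K^8.$$
The lower bound rests on two lemmas. The first splits any interval into pieces of gain $2$, so that all mass outside the pieces' final overshoots is controlled by the depth. The second lets many overshoots act as a single one.

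For a unit $i\in I$, let $d_I(i)$ be the depth at $i$, counting only edges between units of $I$. Call weights $(\mu_i)_{i\in I}$ *admissible* if $\mu_i\ge u_iA^{d_I(i)+1}$, and write $\mu(J)=\sum_{i\in J}\mu_i$.

**Lemma 3.1.** *Let $\mu$ be admissible on $I$. Then $I$ splits into consecutive pieces, possibly none, followed by a possibly empty tail $R$. Each piece $D$ carries a link of gain $2$, and*
$$m(D)-y(D)\le\mu(D),\qquad m(R)\le\mu(R).$$

This is the main technical step, and its proof occupies Sections 4 and 5.

Call $I$ a *$(Y,c)$-spike* if $0\le Y<m(I)$ and the following holds. For every interval $I^+\supseteq I$ with the same last unit, and every $a\ge m(I^+)-Y$, there is an $a$-gentle link on $I^+$ of gain $c\log(1+Y/a)$. This property survives extending $I$ to the left. By Lemma 2.1, every nonempty $I$ is a $(y(I),\frac12)$-spike.

**Lemma 3.2.** *Let $I_1,\dots,I_k$ be consecutive intervals, with $I_j$ a $(Y_j,c)$-spike. If each of $I_2,\dots,I_k$ carries a link of gain $2$, then $I_1\cup\dots\cup I_k$ is a $(\sum_jY_j,\,c/2)$-spike.*

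*Proof.* Given $I^+$ and $a$, put $a_j=a+Y_1+\dots+Y_{j-1}$. The part of $I^+$ ending with $I_j$ has mass at most $a_j+Y_j$. It therefore carries an $a_j$-gentle link of gain $c\log(a_{j+1}/a_j)$.

Appending the links on $I_{j+1},\dots,I_k$ gives an $a$-gentle link on $I^+$ of gain $2^{k-j}c\log(a_{j+1}/a_j)$. If $G$ is the largest of these $k$ gains, then
$$c\log(a_{k+1}/a_1)\le\sum_{j=1}^k2^{j-k}G\le2G.\qquad∎$$

**Proof of Theorem 1.1.** Let $H=\sum_ih_i$ and $M=\sum_{i=0}^TA^{d_i+1}$, so that $\Gamma\ge KM$.

Suppose first that $H<500M$. Take $x_0=1\in\mathbb R$ and $\ell_i(z)=\alpha z$ for all $i$, with $\alpha=(1-w)/(2H+1)$. These data satisfy every $Q_{ij}\ge0$, so (1.2) gives
$$v\ge f_T-wf_0\ge(1-w)\alpha-(H+\tfrac12)\alpha^2=\frac{(1-w)^2}{4H+2}\ge\frac{(1-w)^2}{\Gamma}.$$
Part 2 is vacuous in this case.

Now suppose that $H\ge500M$. Give each unit the weight $\sum A^{d_i+1}$, summed over its indices. These weights are admissible, because nested edges around a unit come from nested pairs around each of its indices.

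Apply Lemma 3.1 to all units but the last, and add the last unit to the tail. Let $Y$ be the sum of $y(D)$ over the pieces. The mass not counted in $Y$ is at most $M$, so $Y\ge499M$.

By Lemma 3.2, the union of the pieces is a $(Y,\frac14)$-spike. Since $\frac14\log(1+499/8)>1$, it carries an $8M$-gentle link with input and output $1$. On the tail, continue with
$$\ell(z)=\frac{\langle z-o,e'\rangle}{2M}.$$
The tail has mass at most $M$, so this part of the path stays on $o+[\frac12,1]e'$. By (L1) and (L2), the whole path is consistent and every function is nonpositive at $0$. The resulting $E$-feasible data satisfy
$$\|x_0\|=1,\qquad f_0=\ell_0(x_0)-\tfrac12\|g_0\|^2\le\frac1{8M},\qquad f_T\ge\frac1{4M}.$$
Thus $v\ge f_T-wf_0\ge1/(8M)\ge1/\Gamma$, which proves both parts. ∎

### 3.1 Tightness of the Dependence on Depth

The matrices $\lambda^{(k)}$ of [1, Section 5] show that the bound on straightforward patterns is sharp up to its base. Row $i$ of $\lambda^{(k)}$ is supported in $[i-\lfloor2^{l-1}\rfloor,\,i+2^l]$, where $l\le k$ is the $2$-adic valuation of $i+1$. For fixed $l$ these ranges are disjoint, and for $l=0$ they enclose no index. So the depth is at most $k$. The certified patterns have average stepsize $\Omega(1.207^k)$.

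For convergence rates, we repeat silver blocks. The recursion below is a form of the gluing arguments in [3, 4], written out so that its edges can be counted.

**Proposition 3.3.** *Let $\varrho=1+\sqrt2$ and $2^k\le T+1$. Some $h\in\mathbb R_+^T$ has a certificate of depth at most $k$ with $w=0$ and $v\le(2/\varrho)^k/(T+1)$.*

*Proof.* Here we work with indices rather than units. A block of level $0$ is one index. A block of level $l+1$ consists of two blocks of level $l$, joined by a step of size $1+\varrho^{l-1}$.

Consider a block $B$ of level $l$ with last index $b$. Give $b$ weight $1$ and each other index $i$ weight $h_i$. The weights sum to $U=\varrho^l$. Let $\bar g$, $\bar\ell$ and $\bar Q_j$ be the weighted averages over $i\in B$ of $g_i$, $\ell_i$ and $Q_{ji}$. Thus $\bar Q_j=\phi_j-\bar\ell(z_j)$. Put
$$R_B=\bar\ell(z_b)-\phi_b+\tfrac U2\big(\|\bar g\|^2-\|g_b\|^2\big),$$
which is zero at level $0$.

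Let $B$ join blocks $B_1,B_2$, each of total weight $U$, with last indices $a,b$. In the next display, bars refer to $B_2$. Using $z_a-z_b=U(g_a/\varrho+\bar g)$ and $\varrho^2=2\varrho+1$, we find
$$\begin{aligned}\varrho R_B-R_{B_1}&=\sqrt2\,\phi_a+\bar\ell(z_b)-\varrho\phi_b+\tfrac U\varrho\|g_a\|^2+\tfrac U2\|\bar g\|^2-\tfrac{\varrho^2U}2\|g_b\|^2\\&=\varrho^2R_{B_2}+Q_{ba}+\varrho(\bar Q_a+\bar Q_b).\end{aligned}$$
So $R_B$ is a nonnegative combination of the $Q_{ij}$. The edges added at this join lie in $[a,b]$ and contain $a$ or $b$, so no two are nested. Hence each level adds at most one to the depth, and level $1$ adds nothing.

Now join $N=\lfloor(T+1)/2^k\rfloor$ blocks of level $k$ by steps of size $1$. Let $b_n$ be the last index of block $B_n$, and put $z_{b_0}=x_0$. With $U=\varrho^k$ and bars referring to $B_n$, we have $z_{b_{n-1}}-z_{b_n}=U\bar g$. Therefore
$$R_{B_n}+\bar Q_\star\le\frac{\|z_{b_{n-1}}\|^2-\|z_{b_n}\|^2}{2U}-f_{b_n},\qquad R_{B_n}+\bar Q_{b_{n-1}}\le f_{b_{n-1}}-f_{b_n},$$
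the second for $n\ge2$. Summing these with weights $1/N$ and $(n-1)/N$ certifies $f_{b_N}\le\|x_0\|^2/(2NU)$. This adds at most one to the depth, and nothing if $k=0$.

Treat any remaining indices as blocks of level $0$ and add their second inequalities. Since $2N\ge(T+1)/2^k$, the claim follows. ∎

## 4 A Sufficient Condition for Gain Two

Lemmas 2.1 and 2.2 never exploit a missing edge. This section gives the one construction that does.

After a spike, we use a steep gradient to keep the objective high until all edges from before the end of the spike have ended. We call this stretch a *window*. Those earlier units can then no longer be compared with the current one. So we may keep the raised objective value and spend it on larger gradients later.

**Theorem 4.1.** *Let $I$ consist of consecutive nonempty intervals $P_1,W_1,\dots,P_{k-1},W_{k-1},P_k$, where $P_j$ is a $(Y_j,\frac18)$-spike with $Y_j>0$. Put $W_k=\emptyset$, and call $P_j\cup W_j$ stage $j$. Let $m_j$ be its mass, and define*
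$$V_j=m(W_j),\qquad\tau_k=Y_k/K,\qquad\tau_j=\tau_{j+1}+Y_j\quad(j<k).$$
*Suppose that*

1. *every edge in $I$ lies within a stage or joins some $W_j$ to stage $j+1$;*
2. *$\sum_{n\ge j}(m_n-Y_n)\le\tau_j$ for all $j$;*
3. *$V_j\le K^{-2}\min\{Y_j,\tau_{j+1}\}$ for all $j<k$.*

*Then $I$ carries a link of gain $2$.*

We prove this in three parts: choosing the scales, constructing the path, and checking that it is a link.

### 4.1 Choice of Scales

Define $\beta_j>0$ backwards by
$$\beta_k\tau_k=1,\qquad(\beta_{j+1}\tau_{j+1})^2=(\beta_j\tau_j)^2+\beta_j^2\tau_jY_j.$$
Let $a_j=m_j$ for $j<k$ and $a_k=\tau_k$. Put $F_j=\beta_j^2\tau_j$ and $r_j=\beta_ja_j$. For $j<k$, put $r_j'=\beta_jY_j/16$, which is at most $r_j/16$. Appendix A proves the following bounds.

**Lemma 4.2.** *The $\beta_j$ increase, $F_j\le\beta_j$, and $K\tau_k\le m_k\le2K\tau_k$. Moreover,*
$$\sum_{n\ge j}a_n\le2\tau_j,\qquad\sum_jF_ja_j\le4,\qquad\sum_jr_j^2\le8,\tag{4.1}$$
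*and for $j<k$,*
$$\frac{r_j'}{4V_j}\ge2K\beta_{j+1},\qquad\frac{(r_j')^2}{8V_j}\ge4\tau_{j+1}(\beta_{j+1}^2-\beta_j^2).\tag{4.2}$$

### 4.2 Construction of the Path

Take mutually orthogonal spaces $X_1,\dots,X_k$. Since $a_j\ge m(P_j)-Y_j$, we can place in $X_j$ an $a_j$-gentle link on $P_j$ with input $r_j$. Denote its parameters by $e_j,e_j',o_j,\varphi_j$. For $j<k$ we may take its output to be $r_j'$, because $\log(1+x)\ge x/2$ on $[0,1]$. For $j=k$ the input is $1$, and we may take the output to be $\frac18\log K=28$.

Add an orthogonal auxiliary space with orthonormal basis $b,b_0,\dots,b_{k-1}$. The coordinate $b$ stores objective value, and $b_j$ handles the transition out of $W_j$. Set
$$\xi_j=\frac{F_j}2b+\frac{\beta_j}Kb_{j-1}\quad(j<k),\qquad\xi_k=\frac1{m_k}\Big(8b+\sum_{j=1}^{k-1}r_j'b_j\Big)+\frac{\beta_k}Kb_{k-1}.$$
Lemma 4.2 gives $m_k\|\xi_k\|\le11$. Hence, for every $j$,
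$$\|\xi_j\|\le\beta_j,\qquad m_j\|\xi_j\|^2\le\beta_j^2a_j.$$
Gentleness gives $\varphi_j\le\beta_j^2a_j$. Therefore
$$N_j:=\sum_{n\ge j}\frac{\varphi_n+m_n\|\xi_n\|^2}{\beta_n^2}\le4\tau_j,\qquad N_{k+1}:=0.$$
For $j<k$, (4.2) and the intermediate value theorem provide $\kappa_j\in[r_j'/(4V_j),\,r_j'/(2V_j)]$ with
$$\kappa_j(r_j'-2\kappa_jV_j)=(\beta_{j+1}^2-\beta_j^2)N_{j+1}.\tag{4.3}$$

The path starts at
$$p=t+\sum_{j=1}^kr_je_j,\qquad\text{where }t=\sum_{j=1}^km_j\xi_j+\sum_{j=1}^{k-1}\kappa_jV_jb_j.$$
A unit $i$ in stage $j$ receives the function $\ell_i=\psi_i+\Lambda_j$, defined as follows.

- If $i\in P_j$, then $\psi_i$ is its function in the link in $X_j$, extended by projection.
- If $i\in W_j$, then $\psi_i(z)=\kappa_j\big(\langle z-o_j,e_j'\rangle+\langle z-t,b_j\rangle\big)$.
- The affine function $\Lambda_j$ has gradient $\xi_j$ and equals $\beta_j^2N_{j+1}$ at the end of stage $j$.

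### 4.3 Verification

**The motion.** The $X_j$-component rests at $r_je_j$ until stage $j$, and follows its link during $P_j$. During $W_j$ it moves from $o_j+r_j'e_j'$ toward $o_j$ by $\kappa_jV_j\le r_j'/2$. It then rests.

The auxiliary coordinates decrease from $t$ to exactly $0$. The $b$-coordinate is at least $8$ until stage $k$ begins. For $1\le j<k$, the $b_j$-coordinate does not move before $W_j$.

**The functions $\Lambda_j$.** During stage $j$, each $\nabla\psi_i$ is orthogonal to $\xi_j$. So $\Lambda_j$ falls at rate $\|\xi_j\|^2$, from $\beta_j^2N_j-\varphi_j$ to $\beta_j^2N_{j+1}\ge0$. Comparing the end of the stage with the origin gives
$$\Lambda_j(0)\le4F_j-8\cdot\tfrac{F_j}2=0\quad(j<k),\qquad\Lambda_k(0)=0.\tag{4.4}$$

**The functions $\psi_i$.** The function $\psi_i$ used on $W_j$ is nonpositive on all earlier segments, by (L2). At mass $s$ into $W_j$, it equals $\kappa_j(r_j'-2\kappa_js)\ge0$. Together with gentleness, this shows that every unit $i$ of stage $j$ satisfies
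$$\psi_i\le\varphi_j\quad\text{on all segments before stage }j,\tag{4.5}$$
$$\psi_i\ge\max\{0,\varphi_j-s\beta_j^2\}\quad\text{at a point of }S_i\text{ at mass }s\text{ into stage }j.\tag{4.6}$$
In particular, $\ell_i\ge0$ on $S_i$.

**Edges within a stage.** The common term $\Lambda_j$ cancels. Edges within $P_j$ are handled by its link, and the units of $W_j$ share one function. Between $P_j$ and $W_j$, each side's $\psi$ is nonpositive on the other side's segments, by (L2).

**Edges from $W_j$ to stage $j+1$.** Let $\omega$ be the function $\ell_i$ shared by the units of $W_j$. Its gradient is $g=\kappa_j(e_j'+b_j)+\xi_j$. Write $\xi=\xi_{j+1}$.

At the end of $W_j$, (4.3) gives $\omega=\beta_{j+1}^2N_{j+1}$, so $\omega-\Lambda_{j+1}=\varphi_{j+1}$ there. Since $\kappa_j\ge2K\beta_{j+1}$, we also have
$$\|g\|\ge\|\xi\|,\qquad\langle g,\xi\rangle\ge\kappa_j\beta_{j+1}/K\ge2\beta_{j+1}^2.$$

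At mass $s$ before the end of $W_j$, it follows that
$$\omega-\Lambda_{j+1}=\varphi_{j+1}+s\langle g-\xi,g\rangle\ge\varphi_{j+1}.$$
By (4.5), $\omega$ dominates every function of stage $j+1$ on the segments of $W_j$.

In stage $j+1$, each $\nabla\psi_i$ is orthogonal to both $g$ and $\xi$. So at mass $s$ into that stage,
$$\omega-\Lambda_{j+1}=\varphi_{j+1}-s\langle g-\xi,\xi\rangle\le\varphi_{j+1}-s\beta_{j+1}^2.$$
By (4.6), $\ell_i\ge\omega$ on $S_i$ for every unit $i$ of that stage. By hypothesis 1 there are no other edges, so the path is consistent.

**Condition (L1).** Take $e=p/\|p\|$. Along the path, all auxiliary coordinates and all $e_j$-coordinates are nonnegative, so $\langle z,e\rangle\ge0$. On $-\mathbb R_+p$, every summand of every $\ell_i$ is nonpositive. For the links this is their own (L1). For the windows it follows from $\langle o_j,e_j'\rangle\ge0$ and $\langle t,b_j\rangle\ge0$. For $\Lambda_j$ it follows from (4.4).

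**Condition (L2).** Take $e'=e_k'$, and let $o$ be the final point minus $28e'$. The halfspace condition is inherited from the link in $X_k$.

On $o+\mathbb R_+e'$, the auxiliary component is zero and each $X_j$-component lies in $o_j+\mathbb R_+e_j'$. So all $\Lambda_j$ and all functions of the links are nonpositive there. The function $\psi_i$ used on $W_j$ is at most $\kappa_j(r_j'-\langle t,b_j\rangle)\le0$.

**The gain.** We have $\langle t,b\rangle\le10$ and $\langle t,b_j\rangle\le r_j+2r_{j+1}$, with $r_0=0$. By (4.1),
$$\|p\|^2\le100+72+8<14^2.$$
The output is $28$, so the gain is at least $2$. This proves Theorem 4.1. ∎

## 5 Proof of Lemma 3.1

We use induction on the number of units, the empty case being trivial.

Starting from the left, repeatedly remove the shortest nonempty prefix $D$ with $m(D)\ge\mu(D)$. What remains is a valid tail. By minimality, $m(D)-y(D)\le\mu(D)$, and every nonempty suffix $Z$ of $D$ has $m(Z)\ge\mu(Z)$.

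Admissibility passes to subintervals. So it remains to find a link of gain $2$ on $I$, assuming the lemma for shorter intervals and assuming that every nonempty suffix $Z$ of $I$ has $m(Z)\ge\mu(Z)$. With $\nu=55\mu/A$, this assumption implies
$$m(Z)\ge8K^6\nu(Z).\tag{5.1}$$
We will split $I$ as Theorem 4.1 requires.

### 5.1 Cells of Smaller Depth

Let $J_1$ be the first unit of $I$. Let $J_{n+1}$ begin just after $J_n$ and end at the last unit of $I$ that has an edge to $J_1\cup\dots\cup J_n$. If no such unit lies beyond $J_n$, let $J_{n+1}$ be a single unit. These *cells* partition $I$, and every edge in $I$ lies within one cell or joins consecutive cells.

Let $i^*$ be the last unit of a cell $J$. If $J\ne\{i^*\}$, then an edge from an earlier cell to $i^*$ encloses all of $J\setminus\{i^*\}$. So $\mu/A$ is admissible on $J\setminus\{i^*\}$, and the induction hypothesis applies there.

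Let $R$ be the resulting tail together with $i^*$; for a one-unit cell, $R=\{i^*\}$. Then $m(R)-y(R)\le\mu(R)/A$. If $y(R)\ge54\mu(R)/A$, Lemma 2.1 gives $R$ a link of gain $\frac12\log55>2$, and we count $R$ as one more piece. Otherwise $m(R)\le\nu(R)$, and $R$ is the tail of the cell.

Thus $J_n$ consists of a *head* $H_n$, the union of its pieces, followed by a tail $R_n$. Either may be empty. Let $\hat Y_n$ be the sum of $y(D)$ over its pieces. Then
$$m(H_n)\le\hat Y_n+\nu(H_n),\qquad m(R_n)\le\nu(R_n).$$
By Lemma 3.2, a nonempty $H_n$ is a $(\hat Y_n,\frac14)$-spike.

### 5.2 Clusters and Windows

By (5.1), the last tail is empty. So the sets $B_n=R_{n-1}\cup H_n$, with $R_0=\emptyset$, partition $I$. They satisfy $m(B_n)\le\hat Y_n+\nu(B_n)$.

Call $n$ *heavy* if $\hat Y_n>K\nu(B_n)$. In that case $B_n$ is a $(\hat Y_n,\frac14)$-spike, and taking $a=\nu(B_n)$ gives it a link of gain $\frac14\log K>2$. If $n$ is not heavy, then $m(B_n)\le2K\nu(B_n)$. By (5.1), the last index is heavy.

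For each maximal run $n_1,\dots,n_2$ of heavy indices, form the *cluster*
$$H_{n_1}\cup B_{n_1+1}\cup\dots\cup B_{n_2},\qquad\text{with }Y=\hat Y_{n_1}+\dots+\hat Y_{n_2}.$$
By Lemma 3.2, it is a $(Y,\frac18)$-spike. Every cluster except the last is followed by the window
$$W=R_{n_2}\cup J_{n_2+1}=B_{n_2+1}\cup R_{n_2+1}.$$
Since $n_2+1$ is not heavy, $m(W)\le2K\nu(W)$. The clusters and windows are pairwise disjoint.

Keep the last cluster and every cluster with $m(W)\le K^{-2}Y$. Each discarded cluster has
$$Y\le2K^3\nu(W).\tag{5.2}$$
Number the kept clusters $1,\dots,k$, with parameters $Y_j$ and, for $j<k$, windows $W_j$. Extend cluster $j$ leftward to the end of $W_{j-1}$, or to the start of $I$ if $j=1$. Call the result $P_j$. It is still a $(Y_j,\frac18)$-spike.

### 5.3 Checking the Conditions of Theorem 4.1

For $j<k$, the window $W_j$ runs to the end of the cell after the one in which $P_j$ ends. So no edge from $P_j$ reaches a later stage. An edge from $W_j$ reaches at most one cell further, and that cell lies in stage $j+1$. This is hypothesis 1.

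Let $Z$ be the suffix of $I$ beginning with $W_{j-1}$, with $Z=I$ and $V_0=0$ when $j=1$. Put $\Sigma=Y_j+\dots+Y_k$, so that $\Sigma\le K\tau_j$. The suffix $Z$ is a union of sets $B_n$, and it contains the window of every discarded cluster in it. By (5.2) and (5.1),
$$m(Z)\le\Sigma+(2K+2K^3)\nu(Z)\le\Sigma+\frac{m(Z)}{2K^3}.$$
Hence $m(Z)\le2\Sigma$, and
$$V_{j-1}+\sum_{n\ge j}(m_n-Y_n)=m(Z)-\Sigma\le\frac\Sigma{K^3}\le\frac{\tau_j}{K^2}.$$
Every term on the left is nonnegative. This gives hypothesis 2 and, together with the rule for keeping clusters, hypothesis 3.

Theorem 4.1 now provides a link of gain $2$ on $I$. This completes the proof of Lemma 3.1, and with it the proof of Theorem 1.1. ∎

## References

1. B. Grimmer, K. Shu, and A. L. Wang. Accelerated gradient descent via long steps. arXiv:2309.09961.
2. B. Grimmer. Provably faster gradient descent via long steps. arXiv:2307.06324.
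3. J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*, 2024.
4. B. Grimmer, K. Shu, and A. L. Wang. Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249.
5. Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming* 145, 2014.
6. A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming* 161, 2017.
7. D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Mathematical Programming* 159, 2016.
8. J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.
9. M. Jung, H. Cho, and C. Yun. Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032.
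10. Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.
11. Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100.
12. S. Das Gupta, B. P. G. Van Parys, and E. K. Ryu. Branch-and-bound performance estimation programming. arXiv:2203.07305.
13. D. Berg Thomsen, M. Upadhyaya, B. Goujaud, A. Dieuleveut, and A. Taylor. Finding simple proofs for first-order optimization. arXiv:2607.08753.
14. A. Taylor and F. Bach. Stochastic first-order methods: non-asymptotic and computer-aided analyses via potential functions. *COLT*, 2019.
15. L. S. Heath and A. L. Rosenberg. Laying out graphs using queues. *SIAM Journal on Computing* 21, 1992.

## A Deferred Calculations

**Proof of Lemma 4.2.** The products $\beta_j\tau_j$ increase to $1$ while the $\tau_j$ decrease. So $\beta_j$ and $F_j$ increase, and $F_j\le\beta_j$.

Hypothesis 2 and $m_n\ge Y_n$ give $K\tau_k\le m_k\le(K+1)\tau_k$. They also give
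$$\sum_{n\ge j}a_n=\tau_j+\sum_{j\le n<k}(m_n-Y_n)\le2\tau_j.$$

The recursion for $\beta_j$ telescopes to $\sum_{j<k}F_jY_j\le1$. Summing by parts, with $F_0=0$,
$$\sum_jF_ja_j\le2\sum_j(F_j-F_{j-1})\tau_j=2\Big(F_k\tau_k+\sum_{j<k}F_jY_j\Big)\le4.$$
Since $a_j\le2\tau_j$, we have $r_j^2\le2F_ja_j$. This proves (4.1).

For (4.2), fix $j<k$. Hypothesis 3 gives
$$\theta:=\frac{\tau_j}{\tau_{j+1}}=1+\frac{Y_j}{\tau_{j+1}}\le\frac{2Y_j}{K^2V_j}.$$
Because $Y_j\le\tau_j$, we have $\beta_{j+1}\le\sqrt2\,\theta\beta_j$. Therefore
$$2K\beta_{j+1}\le\frac{6\beta_jY_j}{KV_j}\le\frac{\beta_jY_j}{64V_j}=\frac{r_j'}{4V_j}.$$
Finally, $\tau_j^2+\tau_jY_j-\tau_{j+1}^2\le3\tau_jY_j$, so
$$4\tau_{j+1}(\beta_{j+1}^2-\beta_j^2)\le12\,\theta\beta_j^2Y_j\le\frac{24\beta_j^2Y_j^2}{K^2V_j}\le\frac{\beta_j^2Y_j^2}{2048V_j}=\frac{(r_j')^2}{8V_j}.\qquad∎$$
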